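# Collaborative Linear Bandits with Different Action Sets: Meeting Any Achievable Regret Target Online up to a Nearly Tight Factor of $\tilde O(d)$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear Bandits, Multi-Agent Learning, Heterogeneous Agents, Free-Riding, Competitive Analysis

## Summary

When $M$ agents face identical action sets in a linear bandit, pooling data divides each agent's regret by $\sqrt M$. When their action sets differ and change over time, one agent may have to explore today for a decision that another will face much later. We show that this exchange can be organized without any knowledge of future action sets. Given a regret target for each agent, one index rule meets all the targets up to a factor $\tilde O(d)$ whenever a policy that knows the future action sets can meet them. Here $d$ is the dimension, and the factor is optimal up to logarithms.

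## Contribution(s)

1. We give an online protocol that meets every achievable vector of regret targets up to a factor $O(d\log^{5/2}(3MT))$, where $T$ is the horizon. The guarantee holds for every coalition that follows the protocol, whatever actions the other agents choose.
   Context: The targets are inputs and are at least 1. Action sets are chosen obliviously, actions and the parameter lie in the unit ball, and noise is standard Gaussian. Actions are announced as they are chosen, and all reports are truthful.
2. We prove that every online policy loses a factor $\Omega(d/\sqrt{\log d})$ on some sequence, even when it is told the target.
   Context: This holds for arbitrarily large targets, with a horizon polynomial in $d$ and the target.
3. With a suitable common target and $M\le T$, the protocol also has social regret $\tilde O(d\sqrt{MT})$ on every sequence.
   Context: All agents must follow the protocol, but the target need not be achievable.
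4. A two-agent example shows that collaboration can gain a power of $T$, that pooled LinUCB misses this gain, and that the target cannot be dropped from the input.
   Context: The example has $d=3$.

## Abstract

We study $M$ agents who learn a common parameter of a $d$-dimensional linear bandit over $T$ rounds. Their action sets may differ arbitrarily across agents and rounds. The sets are fixed obliviously and revealed online, noise is Gaussian, and the usual unit-norm bounds hold. Call a vector of targets $r_a\ge1$ *achievable* if some policy that knows all the action sets in advance has worst-case regret at most $r_a$ for each agent $a$.

We give an online protocol that takes the targets as input and guarantees regret $O(d\log^{5/2}(3MT))\,r_a$ to every agent whenever they are achievable. Agents announce their actions in turn and pool their rewards $O(d\log(3MT))$ times. The guarantee extends to every complying coalition, even if the remaining agents free-ride, provided that all reports are truthful. We also prove that a loss of $\Omega(d/\sqrt{\log d})$ is unavoidable. The worst-case price of not knowing the action sets is therefore $d$ up to logarithmic factors.

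## 1 Introduction

Collaboration in linear bandits is well understood in aggregate. Agents who pool their observations can keep their total regret at $\tilde O(d\sqrt{MT})$ (Wang et al., 2020). An agent who considers joining, however, cares about its own regret. Krishnamurthy et al. (2026a) obtain $\tilde O(d\sqrt{T/M})$ for each agent and design penalties against free-riding. Their analysis uses identical action sets, so that all agents play the same actions and share the cost of exploration equally. They observe that for arbitrarily different action sets the individual benefit of collaboration is not understood, even without strategic behaviour.

No single rate can describe that benefit. An agent whose actions are orthogonal to everyone else's has little to gain. In Section 5, by contrast, one partner reduces an agent's regret from $\sqrt T$ to $T^{1/3}$. The appropriate benchmark is the set of regret vectors that are possible for the particular sequence of action sets.

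Reaching this benchmark appears to require foresight. An agent may have to play an action that it knows to be bad, because the observation will help someone else later. The action may disappear before anyone learns whether it was needed.

> **Research Question.** *Can agents who do not know their future action sets each obtain the benefit of collaboration that a planner with complete foresight could give them?*

We show that they can, up to a factor $\tilde O(d)$, once they have agreed on an achievable regret target for each agent.

### 1.1 Our contributions

All results are for the model of Section 2, with oblivious action sets, unit-norm bounds, Gaussian noise and truthful reports.

**A. One protocol for every sequence.** In LogCred (**Log**arithmic **Cred**it protocol), each agent maximizes its estimated reward plus a multiple of the logarithm of the information it has contributed. The multiple is proportional to its target $r_a\ge1$. If a clairvoyant policy can meet the targets, LogCred meets them up to $\tilde O(d)$ (Theorem 1). The proof gives a geometric condition that characterizes achievable targets up to the same factor.

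**B. Protection from free-riders.** Theorem 1 applies to all coalitions at once. If a set of complying agents could have met its targets by itself, it keeps the guarantee whatever actions the others play and truthfully report. This is a robustness guarantee, and we do not claim that compliance is an equilibrium.

**C. A matching lower bound.** For polynomially long horizons, every online policy loses a factor $\Omega(d/\sqrt{\log d})$ on some sequence (Theorem 2).

**D. Comparison with optimism.** When everyone complies and $M\le T$, a common target gives LogCred the social regret $\tilde O(d\sqrt{MT})$ of optimistic algorithms (Theorem 3). Pooled LinUCB, however, can miss an achievable target by a power of $T$ (Theorem 4).

### 1.2 Related Work

**Stochastic linear bandits.** For changing action sets, standard guarantees are worst-case over the sequence (Abbasi-Yadkori et al., 2011; Jin, 2026). Lattimore & Szepesvári (2017) showed that optimism can fail because it avoids informative suboptimal actions, and our example builds on that observation. Sharper guarantees are known for a fixed action set (Wagenmaker et al., 2021) and, asymptotically, for random contexts (Hao et al., 2020). Our benchmark is the finite-time minimax performance on each individual sequence.

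**Different action sets.** Raghavan et al. (2018) show that sharing data under LinUCB can harm a group. Baek & Farias (2021) divide asymptotic exploration costs by Nash bargaining. Krishnamurthy et al. (2026b) study the core of a transferable-utility game under assumptions on the algorithm, and note the lack of general instance-dependent bounds for heterogeneous agents.

The closest result is due to Blanchard & Goyal (2025). For unstructured arms and fixed, known action sets, they attain the optimal maximum regret over groups up to $O(\log^2T)$. Their factor is smaller than ours in that setting, and they need no target. We allow linear rewards, unknown future action sets and unequal targets. Theorems 2 and 4 show that the factor $d$ and the target then become necessary.

Table 1: Regret guarantees for collaborating agents.

| Work | Action sets | Regret controlled | Benchmark |
|---|---|---|---|
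| Wang et al. (2020) | changing | sum | worst sequence |
| Krishnamurthy et al. (2026a) | changing, identical | each agent | worst sequence |
| Blanchard & Goyal (2025) | fixed, different, unstructured | maximum | optimum for the given sets |
| This paper | changing, different | any achievable vector | clairvoyant optimum for the given sequence |

**Strategic agents.** Jung et al. (2020) quantify the gain from free-riding. Krishnamurthy et al. (2026a) counter it with penalties, and Barnea et al. (2026) do so through information sharing. We determine what heterogeneous agents stand to gain, which is the benchmark such mechanisms would have to preserve.

**Techniques.** We take determinant doubling and self-normalized concentration from Abbasi-Yadkori et al. (2011). Trading reward against information is the principle of information-directed sampling (Russo & Van Roy, 2018), and logarithmic utilities are familiar from proportional fairness (Kelly, 1997). Our lower bounds use the methods of Le Cam and Assouad.

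## 2 Setting & Preliminaries

**Multi-agent linear bandit setting.** Let $\mathcal A=[M]$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Nonempty compact sets $\mathcal X_{a,t}\subseteq\mathbb B$ are fixed before play. In round $t\in[T]$, agent $a$ plays $x_{a,t}\in\mathcal X_{a,t}$ and receives $y_{a,t}=\langle\theta^*,x_{a,t}\rangle+\eta_{a,t}$. The parameter $\theta^*\in\mathbb B$ is unknown, and the noises are independent $\mathcal N(0,1)$ variables. Define

$$h_{a,t}(\theta)=\max_{x\in\mathcal X_{a,t}}\langle\theta,x\rangle,\qquad \Delta_{a,t}(x,\theta)=h_{a,t}(\theta)-\langle\theta,x\rangle,\qquad R_a(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_{a,t}(x_{a,t},\theta).$$

We write $\|v\|_U^2=v^\top Uv$. The notation $\tilde O$ hides powers of $\log(3MT)$.

**Online and clairvoyant policies.** A policy for a coalition $S\subseteq\mathcal A$ chooses its members' actions, possibly at random, using their observations from earlier rounds. An *online* policy sees the action sets of round $t$ when that round begins. A *clairvoyant* policy knows the entire sequence from the start. Neither knows $\theta^*$.

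**Definition 1 (Achievable targets).** A vector $(r_a)_{a\in S}\in[1,\infty)^S$ is *achievable by $S$* if some clairvoyant policy for $S$ has $R_a(\theta)\le r_a$ for all $a\in S$ and $\theta\in\mathbb B$.

### 2.1 Framework

The *exposure* of an agent to an estimation error $v$ is

$$\psi_{a,t}(\theta,v)=h_{a,t}(\theta+v)+h_{a,t}(\theta-v)-2h_{a,t}(\theta).$$

It measures how much the agent's decision depends on distinguishing $\theta+v$ from $\theta-v$.

A *plan* $q$ for $S$ specifies a distribution $q_{a,t}$ on $\mathcal X_{a,t}$ for every $a\in S$ and $t\in[T]$. Its information before round $t$ is

$$U_t=I+\sum_{s<t}\sum_{a\in S}Q_{a,s},\qquad Q_{a,s}=\mathbb E_{x\sim q_{a,s}}[xx^\top].$$

**Definition 2 (Supportable targets).** A vector $(r_a)_{a\in S}\in[1,\infty)^S$ is *supportable by $S$* if for every $\theta\in\mathbb B$ there is a plan such that, for all $a\in S$,

$$\sum_{t=1}^T\mathbb E_{x\sim q_{a,t}}\Delta_{a,t}(x,\theta)\le8r_a,\tag{1}$$

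$$\sum_{s\le t}\psi_{a,s}(\theta,v)\le8r_a\quad\text{for all }t\in[T]\text{ and all }v\text{ with }\|v\|_{U_t}\le1.\tag{2}$$

Condition (1) says that each agent can afford its part of the plan. Condition (2) says that an error costs each agent little until the plan has gathered enough information to detect it.

## 3 Our Protocol

Throughout, let

$$L=\log(3MT),\qquad P=240\,dL^{3/2},\qquad b_a=8Pr_a.$$

We call $b_a$ the *budget* of agent $a$. We have not optimized the constants.

**Algorithm 1** LogCred

1. Set $V\leftarrow I$, $V^{\rm old}\leftarrow I$, $\hat\theta\leftarrow0$, and $G_a\leftarrow1/M$ for every agent.
2. For each round $t=1,\dots,T$:
   - For $a=1,\dots,M$ in turn:
     - **[Agent]** Choose and announce the following action, breaking ties lexicographically:
     $$x_{a,t}\in\arg\max_{x\in\mathcal X_{a,t}}\Big\{\langle\hat\theta,x\rangle+b_a\log\big(G_a+\|x\|_{V^{-1}}^2\big)\Big\}.\tag{3}$$
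     - **[Principal]** Set $G_a\leftarrow G_a+\|x_{a,t}\|_{V^{-1}}^2$, and then $V\leftarrow V+x_{a,t}x_{a,t}^\top$.
   - **[Agents]** Play the announced actions and observe the rewards.
   - **[Principal]** If $\det V>2\det V^{\rm old}$, hold a *communication event*: collect the rewards, set $\hat\theta\leftarrow V^{-1}\sum_{s\le t}\sum_ax_{a,s}y_{a,s}$, and set $V^{\rm old}\leftarrow V$.

### 3.1 Agent Protocol

The *credit* $G_a$ records the information that agent $a$ has supplied. Rule (3) values further information at the marginal price $b_a/G_a$. An agent that has contributed little will therefore accept a large loss for a new observation. The price falls as its contribution grows, and the logarithm caps its total estimated loss at $b_aL$.

The rule does not ask who will benefit from an observation. It uses no action set except the agent's current one.

### 3.2 Principal Protocol

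The principal maintains the shared design matrix and updates the estimate at most $2dL$ times. If current action sets are commonly observed and everyone complies, all actions between events can be computed from common information. Announcements are then unnecessary, as in Krishnamurthy et al. (2026a).

An agent *complies* if it uses (3). Other agents may choose actions by any rule that does not anticipate future noise, including one that knows $\theta^*$. All agents report their actual actions and rewards.

## 4 Results and Discussion

**Theorem 1 (Meeting achievable targets).** *There is an absolute constant $C$ such that the following hold for every sequence of action sets, every coalition $S$, and all targets $r_a\ge1$.*

*(i) If $(r_a)_{a\in S}$ is achievable by $S$, it is supportable by $S$.*

*(ii) If it is supportable by $S$ and the members of $S$ comply with LogCred, then*

$$R_a(\theta^*)\le C\,dL^{5/2}\,r_a\qquad\text{for all }a\in S\text{ and }\theta^*\in\mathbb B,$$

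*whatever actions the other agents play and truthfully report.*

The protocol is not told $S$. One run therefore serves every complying coalition whose targets are achievable, even if there are exponentially many and their clairvoyant policies call for different exploration.

Taking $S=\mathcal A$ shows that Definition 2 characterizes achievable targets up to $\tilde O(d)$. In particular, fix $d$ and let $M\le T$. A per-agent regret of $\tilde O(\sqrt{T/M})$ is possible exactly when a common target of that order is supportable, and LogCred with that target then attains it online.

The factor $d$ cannot be improved.

**Theorem 2 (Price of not knowing the action sets).** *Let $d\ge2$, $M\ge1$ and $\rho\ge1$ be integers, and let $T\ge3\rho^4d^{10}$. There is a finite family of sequences of finite action sets with the following properties.*

*(i) The common target $r=40\rho\sqrt{\log d}$ is achievable by $\mathcal A$ on every sequence in the family.*

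*(ii) Every online policy, even one that knows $r$ and the family, has $R_1(\theta)\ge\rho(d-1)/14$ for some sequence in the family and some $\theta\in\mathbb B$.*

Since $\rho$ is arbitrary, the loss is multiplicative and cannot be absorbed in an additive term that depends only on $d$.

With a common target, the protocol also has an aggregate guarantee that requires no achievability.

**Theorem 3 (Social regret).** *If all agents comply with LogCred and have the same target $r\ge1$, then on every sequence and for every $\theta^*\in\mathbb B$,*

$$\sum_{a\in\mathcal A}R_a(\theta^*)=O\big(dL^{5/2}(Mr+T/r)\big).$$

For $M\le T$, the choice $r=\sqrt{T/M}$ gives $\tilde O(d\sqrt{MT})$. If the action sets are identical and the order of the agents is drawn uniformly at the start, symmetry gives each agent $\tilde O(d\sqrt{T/M})$. This recovers the regret rate of Krishnamurthy et al. (2026a) with no extra factor of $d$.

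### 4.1 Proof sketches

Complete proofs are in Appendices A–F.

**Proof sketch of Theorem 1.** Part (i) is a two-point testing argument. For (ii), we compare the protocol with the plan for the shrunken parameter $\theta^*/P$. By homogeneity, this plan costs $P$ times as much at $\theta^*$ and tolerates errors $P$ times as large.

As long as the estimated costs are accurate enough, rule (3) collects a $1/\tilde O(d)$ fraction of the plan's information in every direction. We prove a stronger trace inequality, which bounds the shortfall summed over directions and time.

There are $\tilde O(d)$ successive estimates, and each may have error $\tilde O(d)$ in the plan's norm. Charging them separately would lose a factor $d^2$. We instead express each error through the later corrections to the estimate, and charge each correction once, in the plan's norm at the time it is made. The trace inequality bounds the total length of these corrections by $\tilde O(d)$. Convexity then bounds the exposure. This keeps the estimated costs accurate and closes an induction over rounds. □

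**Proof sketch of Theorem 2.** An agent faces $d-1$ binary decisions. Later action sets encode a suggested answer to each earlier decision. If a suggestion is materially wrong, all later decisions become easy. A clairvoyant policy follows the suggestions and pays for at most one failure. An online policy sees each suggestion too late, so it pays for a constant fraction of the decisions when all the suggestions are right. □

**Proof sketch of Theorem 3.** The bonus in (3) dominates the usual confidence width up to a term proportional to $G_a/b_a$. The credits sum to $O(dL)$. □

## 5 An Example

Let $d=3$, with basis $e_0,e_1,e_2$. Let $M=2$ and $T=m^3$ for an integer $m\ge2$. In the first $m$ rounds, agent 1 has actions $\{e_0,e_2\}$ and agent 2 has $\{e_0,e_1\}$. Afterwards agent $a$ has $\{\pm e_a/\sqrt T\}$. Each agent can thus briefly measure what the other will need later.

Call this sequence $\mathcal X$. Let $\mathcal X'$ have the same first $m$ rounds, followed by the sets $\{0\}$. In the next theorem, *regret* means $\max_a\sup_\theta R_a(\theta)$.

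**Theorem 4 (Collaboration beyond optimism).**

*(i) On $\mathcal X$, each agent acting alone has regret at least $\sqrt T/8$, while the common target $4T^{1/3}$ is achievable together.*

*(ii) On $\mathcal X$, LinUCB on the pooled data has regret $\Omega(\sqrt{T/\log T})$. Here LinUCB uses regularization 1 and failure probability $1/T$, and updates either every round or whenever the determinant doubles.*

*(iii) Any online policy that receives the same input on $\mathcal X$ and $\mathcal X'$ exceeds the optimal clairvoyant regret by a factor $\Omega(T^{1/18})$ on one of them.*

By Theorem 1, LogCred with target $4T^{1/3}$ has regret $\tilde O(T^{1/3})$ on $\mathcal X$. Part (iii) shows that Theorem 1 has no target-free analogue.

## 6 Conclusion

Given achievable targets, agents with arbitrarily different action sets can come within $\tilde O(d)$ of any division of regret that foresight would allow. This factor is optimal up to logarithms, and complying coalitions keep the guarantee in the presence of free-riders who report truthfully. Enforcing the protocol when actions are hidden and reports can be fabricated remains open.

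# Supplementary Materials

## A Preliminaries

Let $N=MT$. Number the plays by $i=(t-1)M+a$, and write $x_i,y_i,\eta_i$ accordingly. Given the earlier plays and $x_i$, the noise $\eta_i$ is standard Gaussian. Note that $L>1$.

Table 2: Notation for the proofs.

| Notation | Description |
|---|---|
| $V_i$, $\bar V_t$ | $I+\sum_{j\le i}x_jx_j^\top$, and its value $V_{tM}$ after round $t$ |
| $w_i(x)$, $w_i$ | $x^\top V_{i-1}^{-1}x\in[0,1]$, and $w_i(x_i)$ |
| $\varepsilon_i$, $\bar\varepsilon_t$ | the ridge error $V_i^{-1}\sum_{j\le i}x_jy_j-\theta^*$, and $\varepsilon_{tM}$ |
| $z_i$ | the prediction error $\langle x_i,\varepsilon_{i-1}\rangle$ |
| $\hat\theta_t$, $u_t$ | the estimate used in round $t$, and $\hat\theta_t-\theta^*$ |
| $\bar G_a$ | the final credit of agent $a$ |

### A.1 Design matrices

We have $w_i\le2\log(1+w_i)$ and $\sum_i\log(1+w_i)=\log\det V_N\le dL$. Also $\bar G_a\le1/M+T$. Hence

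$$\sum_iw_i\le2dL,\qquad\sum_a\bar G_a\le3dL,\qquad\log(M\bar G_a)\le L.\tag{4}$$

There are at most $dL/\log2\le2dL$ communication events.

Let $\tau\le s$ be the last round up to $s$ that ends with an event, with $\tau=0$ if there is none. Then $\bar V_s\succeq\bar V_\tau$ and $\det\bar V_s\le2\det\bar V_\tau$. The eigenvalues of $\bar V_\tau^{-1}\bar V_s$ are at least 1 and have product at most 2, so

$$\bar V_s\preceq2\bar V_\tau.\tag{5}$$

The Sherman–Morrison formula gives

$$\varepsilon_i-\varepsilon_{i-1}=V_i^{-1}x_i(\eta_i-z_i),\qquad V_{i-1}^{-1}-V_i^{-1}=(1+w_i)V_i^{-1}x_ix_i^\top V_i^{-1}.\tag{6}$$

### A.2 Exposure

Fix an agent and a round, and omit their indices. Expanding the two maxima in the definition of $\psi$ gives

$$\psi(\theta,v)=\max_{x,x'\in\mathcal X}\big\{\langle v,x-x'\rangle-\Delta(x,\theta)-\Delta(x',\theta)\big\}.\tag{7}$$

Thus $\psi(\theta,\cdot)$ is convex, nonnegative and zero at the origin. For $c>0$ we have $\psi(c\theta,cv)=c\psi(\theta,v)$ and $\Delta(x,c\theta)=c\Delta(x,\theta)$.

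**Lemma 1 (True and estimated gaps).** *For all $\theta,u\in\mathbb R^d$ and $x\in\mathcal X$,*

$$\Delta(x,\theta)\le2\Delta(x,\theta+u)+\psi(\theta,2u),\qquad\Delta(x,\theta+u)\le2\Delta(x,\theta)+\psi(\theta,2u).$$

*Proof.* Let $x^*$ and $\hat x$ be optimal for $\theta$ and $\theta+u$ respectively. Write $\psi=\psi(\theta,2u)$. By (7),

$$\Delta(x,\theta)\le\Delta(x,\theta+u)+\langle u,x-x^*\rangle\le\Delta(x,\theta+u)+\tfrac12\big(\psi+\Delta(x,\theta)\big).$$

Rearranging proves the first inequality. Again by (7),

$$\Delta(x,\theta+u)=\Delta(x,\theta)-\Delta(\hat x,\theta)+\langle u,\hat x-x\rangle\le\tfrac32\Delta(x,\theta)+\tfrac12\psi.\qquad\square$$

## B Technical Lemmas

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Gaussian divergence decomposition (Lattimore & Szepesvári, 2020, Chapters 14–15). The latter says that, for a fixed policy and sequence, the laws of a history under $\theta$ and $\theta'$ have divergence $\frac12\mathbb E_\theta\sum\langle\theta-\theta',x\rangle^2$. The sum runs over the plays whose rewards belong to the history.

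We also use the following result.

**Lemma 2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $c_1,\dots,c_n$ be predictable vectors, let the $\eta_i$ be conditionally standard Gaussian, and put $A=\sum_ic_ic_i^\top$. For fixed $\kappa>0$, with probability at least $1-\delta$,*

$$\Big\|\sum_ic_i\eta_i\Big\|^2_{(\kappa I+A)^{-1}}\le\log\det(I+A/\kappa)+2\log(1/\delta).$$

The next lemma is a finite-time form of a classical least-squares recursion (Lai & Wei, 1982).

**Lemma 3 (Regression errors).** *With probability at least $1-1/(3N)$,*

$$\max_{0\le i\le N}\|\varepsilon_i\|_{V_i}^2\le13dL\qquad\text{and}\qquad\sum_{i=1}^Nz_i^2\le52dL.$$

*Proof.* Let $W_i=\|\varepsilon_i\|_{V_i}^2+\frac14\sum_{j\le i}z_j^2$ and $\gamma_i=1/(1+w_i)\in[\frac12,1]$. By (6),

$$W_i-W_{i-1}=\eta_i^2-\gamma_i(\eta_i-z_i)^2+\tfrac14z_i^2\le w_i\eta_i^2+\gamma_i\big(2\eta_iz_i-\tfrac12z_i^2\big).$$

Condition on the past and on $x_i$. Cauchy–Schwarz gives

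$$\mathbb E\,e^{(W_i-W_{i-1})/8}\le\big(\mathbb E\,e^{w_i\eta_i^2/4}\big)^{1/2}\big(\mathbb E\,e^{\gamma_i(\eta_iz_i/2-z_i^2/8)}\big)^{1/2}\le(1-w_i/2)^{-1/4}\le e^{w_i/4}.$$

Therefore $\exp(W_i/8-\sum_{j\le i}w_j/4)$ is a nonnegative supermartingale with initial value at most $e^{1/8}$. By Ville's inequality and (4), with probability at least $1-e^{-L}$ every $i$ satisfies $W_i\le1+8L+4dL\le13dL$. □

**Lemma 4 (Two-point bound).** *Fix a policy for $S$ and $\theta\in\mathbb B$. Let $q_{a,t}$ be the law of $x_{a,t}$ under $\theta$, and let $U_t$ be the information of this plan. If $\theta\pm v\in\mathbb B$ and $v^\top(U_t-I)v\le1/4$, then for every $a\in S$,*

$$R_a(\theta+v)+R_a(\theta-v)\ge\tfrac12\sum_{s\le t}\psi_{a,s}(\theta,v).$$

*Proof.* Consider the history of actions through round $t$ and rewards through round $t-1$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be its laws under $\theta$ and $\theta\pm v$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)\le1/8$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

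Every action satisfies

$$\Delta_{a,s}(x,\theta+v)+\Delta_{a,s}(x,\theta-v)=\psi_{a,s}(\theta,v)+2\Delta_{a,s}(x,\theta)\ge\psi_{a,s}(\theta,v).$$

Sum over $s\le t$ and integrate against $\min(\mathbb P_+,\mathbb P_-)$, which has mass at least $1/2$. The claim follows because gaps are nonnegative. □

## C Proof of Theorem 1

**Proof of part (i).** Given $\theta\in\mathbb B$, use the plan that an achieving policy induces under $\theta/2$. The left side of (1) equals $2R_a(\theta/2)\le2r_a$.

If $\|v\|_{U_t}\le1$, then $\|v\|_2\le1$, so Lemma 4 applies to $\theta/2$ and $v/2$. By homogeneity it gives $2r_a\ge\frac14\sum_{s\le t}\psi_{a,s}(\theta,v)$. This is (2). □

**Proof outline for part (ii).** Fix $\theta^*$ and $S$. For the rest of this appendix, $q$ is a plan given by Definition 2 at the parameter $\theta^*/P$. Its matrices $Q_{a,s}$ and $U_t$ are deterministic. Homogeneity gives, for all $a\in S$,

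$$\sum_t\mathbb E_{x\sim q_{a,t}}\Delta_{a,t}(x,\theta^*)\le b_a,\tag{8}$$

$$\sum_{s\le t}\psi_{a,s}(\theta^*,v)\le b_a\quad\text{whenever }\|v\|_{U_t}\le P.\tag{9}$$

On a suitable event, we prove by induction the statement

$$H(t):\qquad\sum_{s\le t}\psi_{a,s}(\theta^*,2u_s)\le b_a\quad\text{for all }a\in S.$$

Lemma 5 defines the event, and Lemma 6 analyzes the index rule. Lemma 7 derives a trace inequality from $H(t-1)$, and Lemma 8 derives $H(t)$ from that inequality.

**Lemma 5 (Good event).** *There is an event $\mathcal G$ of probability at least $1-1/(2N)$ on which the bounds of Lemma 3 hold, together with the following. For all integers $0\le\sigma<\tau\le T$, with $c_i=U_\tau^{1/2}V_i^{-1}x_i$,*

$$\Big\|\sum_{\sigma M<i\le\tau M}c_i\eta_i\Big\|_2^2\le22L\Big(1+\sum_{\sigma M<i\le\tau M}\|c_i\|_2^2\Big).$$

*Proof.* For fixed $\sigma$ and $\tau$, the vectors $c_i$ are predictable. Since $U_\tau\preceq(N+1)I$, the sum $F=\sum\|c_i\|_2^2$ is at most $2N^2$.

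Apply Lemma 2 with $\delta=e^{-5L}$ to every pair $(\sigma,\tau)$ and every integer $\kappa\in[2N^2]$. The total failure probability is at most $2N^4(3N)^{-5}\le1/(6N)$.

Outside this failure event, choose $\kappa=\max(1,\lceil F\rceil)$. Then $\log\det(I+A/\kappa)\le F/\kappa\le1$ and $\kappa I+A\preceq2(1+F)I$. The squared Euclidean norm is therefore at most $2(1+F)(1+10L)\le22L(1+F)$. A union bound with Lemma 3 finishes the proof. □

**Lemma 6 (The index rule).** *A complying agent $a$ always satisfies*

$$\sum_t\Delta_{a,t}(x_{a,t},\hat\theta_t)\le b_aL.\tag{10}$$

*On $\mathcal G$, each of its plays $i=(t-1)M+a$ also satisfies*

$$w_i(x)\le w_i+\frac{2\bar G_a}{b_a}\Delta_{a,t}(x,\hat\theta_t)\qquad\text{for all }x\in\mathcal X_{a,t}.\tag{11}$$

*Proof.* Let $G$ be the agent's credit before play $i$. Comparing $x_i$ in (3) with an action that is optimal for $\hat\theta_t$ gives

$$\Delta_{a,t}(x_i,\hat\theta_t)\le b_a\log\frac{G+w_i}{G}.$$

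The right sides telescope to $b_a\log(M\bar G_a)$, so (4) proves (10).

Comparing $x_i$ with an arbitrary $x$ gives

$$b_a\log\frac{G+w_i(x)}{G+w_i}\le\langle\hat\theta_t,x_i-x\rangle\le\Delta_{a,t}(x,\hat\theta_t).$$

On $\mathcal G$, the last quantity is at most $2\|\hat\theta_t\|_2\le2+2\sqrt{13dL}\le b_a$. Divide by $b_a$ and exponentiate. The bounds $e^p-1\le2p$ for $p\in[0,1]$ and $G+w_i\le\bar G_a$ then give (11). □

**Lemma 7 (Trace inequality).** *On $\mathcal G$, statement $H(t-1)$ implies*

$$\Gamma_t:=d+\sum_{s<t}\sum_{a\in S}\operatorname{tr}\big(Q_{a,s}\bar V_s^{-1}\big)\le22dL.$$

*Proof.* Fix $a\in S$. Lemma 1, (8) and $H(t-1)$ give

$$\sum_{s<t}\mathbb E_{x\sim q_{a,s}}\Delta_{a,s}(x,\hat\theta_s)\le3b_a.$$

The expectation is over $x$ alone, with the protocol's history held fixed.

For the agent's play $i$ in round $s$, we have $V_{i-1}\preceq\bar V_s$. Hence $\operatorname{tr}(Q_{a,s}\bar V_s^{-1})\le\mathbb E_{x\sim q_{a,s}}w_i(x)$. Averaging (11) over $q_{a,s}$ and summing over rounds yields

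$$\sum_{s<t}\operatorname{tr}\big(Q_{a,s}\bar V_s^{-1}\big)\le\bar G_a+6\bar G_a.$$

Sum over $a\in S$ and use (4) to obtain $\Gamma_t\le d+21dL\le22dL$. □

**Lemma 8 (Charging each correction once).** *On $\mathcal G$, the bound $\Gamma_t\le22dL$ implies $H(t)$.*

*Proof.* Let $\tau_1<\dots<\tau_k$ be the rounds before $t$ that end with an event, so $k\le2dL$. Put $\tau_0=0$ and $\tau_{k+1}=t$. Define

$$v_j=\bar\varepsilon_{\tau_{j-1}}-\bar\varepsilon_{\tau_j}\quad(1\le j\le k),\qquad v_{k+1}=\bar\varepsilon_{\tau_k}.$$

For $\tau_\ell<s\le\tau_{\ell+1}$ we have $u_s=\bar\varepsilon_{\tau_\ell}$. Therefore

$$u_s=\sum_{j:\,\tau_j\ge s}v_j\qquad\text{for all }1\le s\le t.\tag{12}$$

Steps 1–3 prove that

$$\sum_{j=1}^{k+1}\|v_j\|_{U_{\tau_j}}\le P/2,\tag{13}$$

and Step 4 deduces $H(t)$.

*Step 1: the remaining error.* We have $\operatorname{tr}(U_t\bar V_{t-1}^{-1})\le\Gamma_t$. With (5), this gives $U_t\preceq\Gamma_t\bar V_{t-1}\preceq2\Gamma_t\bar V_{\tau_k}$. By Lemma 3,

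$$\|v_{k+1}\|_{U_t}\le\sqrt{44dL\cdot13dL}\le24dL.$$

*Step 2: the total variance of the corrections.* For $1\le j\le k$, let $I_j=\{i:\tau_{j-1}M<i\le\tau_jM\}$ and define

$$c_i=U_{\tau_j}^{1/2}V_i^{-1}x_i\ \ (i\in I_j),\qquad F_j=\sum_{i\in I_j}\|c_i\|_2^2,\qquad D_j=\bar V_{\tau_{j-1}}^{-1}-\bar V_{\tau_j}^{-1}\succeq0.$$

The second identity in (6) gives $F_j\le\operatorname{tr}(U_{\tau_j}D_j)$. Sum over $j$ and expand $U_{\tau_j}$. The identity matrix contributes $\sum_j\operatorname{tr}D_j\le d$.

A matrix $Q_{a,s}$ occurs in $U_{\tau_j}$ exactly when $\tau_j>s$. If $\tau_\ell\le s<\tau_{\ell+1}$, telescoping and (5) give

$$\sum_{j\le k:\,\tau_j>s}D_j\preceq\bar V_{\tau_\ell}^{-1}\preceq2\bar V_s^{-1}.$$

Consequently $\sum_{j\le k}F_j\le2\Gamma_t\le44dL$.

*Step 3: the total length of the corrections.* The first identity in (6) gives $U_{\tau_j}^{1/2}v_j=\sum_{i\in I_j}c_i(z_i-\eta_i)$. Lemma 5 holds for all intervals, so it applies to the random interval $I_j$. Together with Cauchy–Schwarz it yields

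$$\|v_j\|_{U_{\tau_j}}\le\sqrt{22L(1+F_j)}+\Big(F_j\sum_{i\in I_j}z_i^2\Big)^{1/2}.$$

Sum over $j$, apply Cauchy–Schwarz again, and use Step 2 and Lemma 3:

$$\sum_{j\le k}\|v_j\|_{U_{\tau_j}}\le\sqrt{22L\cdot2dL\cdot46dL}+\sqrt{44dL\cdot52dL}\le45dL^{3/2}+48dL.$$

With Step 1, the left side of (13) is at most $117dL^{3/2}\le P/2$.

*Step 4: convexity.* Discard the indices with $v_j=0$, and put $p_j=2\|v_j\|_{U_{\tau_j}}/P$. By (13), $\sum_jp_j\le1$. Exposure is convex and vanishes at the origin, so (12) implies

$$\psi_{a,s}(\theta^*,2u_s)\le\sum_{j:\,\tau_j\ge s}p_j\,\psi_{a,s}(\theta^*,2v_j/p_j).$$

Each vector $2v_j/p_j$ has $U_{\tau_j}$-norm $P$. Summing over $s\le t$ and applying (9) gives

$$\sum_{s\le t}\psi_{a,s}(\theta^*,2u_s)\le\sum_jp_j\sum_{s\le\tau_j}\psi_{a,s}(\theta^*,2v_j/p_j)\le b_a.\qquad\square$$

**Proof of part (ii).** Statement $H(0)$ is trivial. By Lemmas 7 and 8 and induction, $H(T)$ holds on $\mathcal G$. On this event, Lemma 1 and (10) give

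$$\sum_t\Delta_{a,t}(x_{a,t},\theta^*)\le2b_aL+b_a\qquad\text{for every }a\in S.$$

Every true gap is at most 2, so the complement of $\mathcal G$ contributes at most $2T/(2N)\le1$ to the expectation. Thus $R_a(\theta^*)\le4Lb_a=32PLr_a=O(dL^{5/2}r_a)$. □

## D Proof of Theorem 2

Give every agent except agent 1 the set $\{0\}$ in every round. These agents have no regret and supply no information. Let $k=d-1$, index the basis by $e_0,\dots,e_k$, and put

$$\alpha=\frac1{\rho d^2},\qquad n=\rho^2d^3,\qquad n'=d^3n^2.$$

For each $\sigma\in\{\pm1\}^k$, define the action sets of agent 1 as follows.

1. For each $j\in[k]$, offer $\{e_j\}$ for $d^2$ rounds.
2. Offer $\{e_0\}$ for $n'$ rounds.
3. For $j=1,\dots,k$, run *block $j$* and then offer $\{e_j\}$ for $n'$ rounds. Block $j$ consists of $n$ rounds with the action set
$$\{\pm\alpha e_j\}\ \cup\ \{\pm(e_i-\sigma_ie_0)/2:1\le i<j\}.$$

Call the first two actions of a block *short* and the others *long*. The construction uses at most $3\rho^4d^{10}$ rounds. Fill any remaining rounds with $\{0\}$. Regret arises only in the blocks.

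**Proof of part (i).** Fix $\theta\in\mathbb B$. Let $\bar\theta_j$ be the sample mean of coordinate $j$ from item 1. Let $\tilde\theta_i$ be the sample mean from the $n'$ rounds devoted to $e_i$. The error $\xi=\max_{0\le i\le k}|\tilde\theta_i-\theta_i|$ satisfies

$$\mathbb E\xi\le\sqrt{d/n'}=1/(dn).$$

Put $\lambda=\sqrt{6\log d}$ and $J_j=[\bar\theta_j-\lambda/d,\ \bar\theta_j+\lambda/d]$. Let $\mathcal E$ be the event that $\theta_j\in J_j$ for all $j\in[k]$. A Gaussian tail bound gives $\mathbb P(\mathcal E^c)\le2d^{-2}$.

A clairvoyant policy may depend on $\sigma$. In block $j$, ours projects $\sigma_j\tilde\theta_0$ onto $J_j$ and clips the result to $[-1,1]$, obtaining a number $g_j$. It then plays greedily, using $\tilde\theta_i$ for the coordinates $i<j$ and $g_j$ for coordinate $j$.

The estimated value of a long action has error at most $\xi$. That of a short action has error $\alpha|g_j-\theta_j|$. The regret per round in block $j$ is therefore at most

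$$2\xi+2\alpha|g_j-\theta_j|\le2\xi+4\alpha.\tag{14}$$

Write $\omega_j=|\theta_j-\sigma_j\theta_0|$. On $\mathcal E$, both projections are onto intervals that contain $\theta_j$, so

$$|g_j-\theta_j|\le\min\{\omega_j+\xi,\ 2\lambda/d\}.$$

Let $j^*$ be the first index with $\omega_j>4\alpha$, or $k+1$ if there is none. On $\mathcal E$ there are three cases.

- If $j<j^*$, the regret per round is at most $4\xi+8\alpha^2$.
- If $j=j^*$, it is at most $2\xi+4\alpha\lambda/d$.
- If $j>j^*$, some long action has true value $\omega_{j^*}/2>2\alpha$. Short actions have true and estimated values at most $\alpha$. When $\xi\le\alpha$, both the optimal action and the greedy action are therefore long, and the regret is at most $2\xi$. When $\xi>\alpha$, (14) bounds it by $6\xi$.

Using (14) on $\mathcal E^c$, we obtain

$$R_1(\theta)\le6kn\,\mathbb E\xi+8kn\alpha^2+\frac{4n\alpha\lambda}d+4kn\alpha\,\mathbb P(\mathcal E^c)\le6+8+4\rho\lambda+8\rho.$$

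For $d\ge2$ this is at most $40\rho\sqrt{\log d}$. □

**Proof of part (ii).** Pair the sequence $\sigma$ with the parameter

$$\theta^\sigma=\frac1{2d}(1,\sigma_1,\dots,\sigma_k)\in\mathbb B.$$

All long actions have value zero. In block $j$ the optimal action is $\sigma_j\alpha e_j$, and every other action has gap at least $\alpha/(2d)$.

Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. The two sequences of action sets agree through the end of block $j$. Up to that time, coordinate $j$ is observed only in its $d^2$ initial rounds and through the short actions of block $j$. For an online policy, the two histories up to that time thus have divergence at most

$$\frac{d^2+n\alpha^2}{2d^2}\le1.$$

Their total variation distance is at most $1/\sqrt2$. In each round of block $j$, the probabilities of a suboptimal action under the two instances therefore sum to at least $1-1/\sqrt2>2/7$.

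Averaging over uniformly random $\sigma$ and summing over the blocks gives expected regret at least

$$kn\cdot\frac\alpha{2d}\cdot\frac17=\frac{\rho(d-1)}{14}.$$

Some $\sigma$ attains at least this average. □

## E Proof of Theorem 3

Let $b=8Pr$ and $\beta=\sqrt{26dL}$. We work on the event of Lemma 3, whose complement contributes at most 1 to the social regret. Rounds that end with a communication event contribute at most $4MdL$.

Consider a play $i$ of agent $a$ in any other round $t$. By (5) and Lemma 3, $\|u_t\|_{V_{i-1}}\le\beta$. Let $G$ be the agent's credit before the play, let $x^*$ be its optimal action, and put $w^*=w_i(x^*)$. Cauchy–Schwarz and (3) give

$$\Delta_{a,t}(x_i,\theta^*)\le b\log(1+w_i/G)+\beta\sqrt{w_i}+\Big[\beta\sqrt{w^*}-b\log(1+w^*/G)\Big].$$

If $w^*\le G$, the bracket is at most $\beta\sqrt{w^*}-bw^*/(2G)\le\beta^2G/(2b)$. Otherwise it is at most $\beta-b\log2\le0$.

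Summing over these plays and using (4) gives the bound

$$MbL+\beta\sqrt{2dLMT}+\frac{3\beta^2dLT}{2b}=O\Big(dL^{5/2}Mr+dL\sqrt{MT}+d\sqrt L\,\frac Tr\Big).$$

The theorem follows from $2\sqrt{MT}\le Mr+T/r$. □

## F Proof of Theorem 4

Fix a policy on $\mathcal X$ and let $\theta^\circ=e_0/2$. Let $\nu$ be the expected number of times agent 2 plays $e_1$ under $\theta^\circ$, with $\nu=0$ if agent 1 acts alone. The plan induced under $\theta^\circ$ satisfies $e_1^\top(U_T-I)e_1\le\nu+1$.

Apply Lemma 4 with $v=e_1/(2\sqrt{\nu+1})$. In each of the last $T-m\ge T/2$ rounds, the exposure of agent 1 is $1/\sqrt{T(\nu+1)}$. Hence

$$\sup_\theta R_1(\theta)\ge\frac{\sqrt T}{8\sqrt{\nu+1}}.\tag{15}$$

**Proof of part (i).** Taking $\nu=0$ gives the lower bound for agent 1. The argument for agent 2 is symmetric.

For the upper bound, let each agent measure the other's coordinate during the first $m$ rounds, at cost at most $2m$. Afterwards agent $a$ plays according to the sign of the sample mean $\bar\theta_a$. A wrong sign implies $|\theta_a|\le|\bar\theta_a-\theta_a|$. Thus

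$$R_a(\theta)\le2m+2\sqrt T\;\mathbb E|\bar\theta_a-\theta_a|\le2m+2\sqrt{T/m}=4T^{1/3}.\qquad\square$$

**Proof of part (ii).** The confidence ellipsoids of LinUCB have radii at most some $\beta=O(\sqrt{\log T})$. Under $\theta^\circ$, they all contain $\theta^\circ$ with probability at least $1-1/T$ (Abbasi-Yadkori et al., 2011, Theorem 2).

All design matrices in this example are diagonal. Let $n_1$ be the entry for $e_1$ at the last update. When the ellipsoid contains $\theta^\circ$, the upper confidence bound of $e_0$ is at least $1/2$, and that of $e_1$ is at most $2\beta/\sqrt{n_1}$. Agent 2 then chooses $e_1$ only if $n_1\le16\beta^2$.

The current entry is at most $2n_1$ and exceeds the number of earlier plays of $e_1$. It follows that $\nu\le32\beta^2+1=O(\log T)$. Substituting into (15) proves the claim. □

**Proof of part (iii).** On $\mathcal X'$ each agent faces a two-armed bandit of length $m$. The optimal regret is therefore $O(\sqrt m)=O(T^{1/6})$ (Lattimore & Szepesvári, 2020, Theorem 9.1).

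The policy behaves identically on the two sequences during the first $m$ rounds, so $\nu$ is the same for both. If $\nu\ge T^{2/9}$, agent 2 has regret at least $T^{2/9}/2$ on $\mathcal X'$ at $\theta^\circ$. Otherwise (15) gives regret $\Omega(T^{7/18})$ on $\mathcal X$, where the optimum is $O(T^{1/3})$. In both cases the ratio is $\Omega(T^{1/18})$. □

## G Limitations

**Limitations of results.** Theorem 1 gives no individual guarantee to an agent that belongs to no complying coalition with supportable targets. It also does not choose the targets. Theorem 2 shows that the factor $d$ is needed on some sequences, but smaller factors are possible in special cases, and we do not determine the logarithmic factors. Rule (3) can be evaluated by enumeration for finite action sets. We make no efficiency claim for general compact sets.

**Limitations of setting.** The agents share one parameter, and the action sets do not react to their play. Each agent must know, or be able to compute, the design matrix that includes the earlier choices of the same round. Free-riders may choose any actions, but our guarantees do not cover false reports.
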